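# Ancestor regression under temporal aggregation and transitory confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ancestor regression controls false causal discoveries in structural vector autoregressions, provided that the lag order is known and all series are recorded exactly and at the causal time scale. We allow unknown aggregation, unknown lag order, feedback, measurement error and any number of hidden series with transitory effects. The resulting distortion of the cumulated series must have a bounded $q$th moment and must not anticipate future innovations. Otherwise it is arbitrary, and need not be stationary or mixing. We determine exactly which ancestors remain identifiable: those revealed by the first $\lfloor q\rfloor+2$ cumulants of the innovations.

For non-integer $q$, an algorithm running in time linear in the sample size finds all of them, with vanishing probability of a false discovery. If all moments are bounded, we also obtain asymptotically exact p-values, whose detection rate has the optimal exponent.

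## 1 Introduction

Time series are rarely recorded at the speed at which their components interact. Instantaneous effects in a structural vector autoregressive (SVAR) model are usually explained by this mismatch (Fisher, 1970), and then oriented using independent non-Gaussian innovations (Hyvärinen et al., 2010). The two steps conflict, because aggregating an SVAR generally destroys both its finite order and the independence of its innovations. Measurement error and hidden series do the same.

Schultheiss, Ulmer and Bühlmann (2024) extended ancestor regression (Schultheiss and Bühlmann, 2023) to SVAR models and proved asymptotic error control. They assume that the model holds exactly at the observed frequency. We ask which causal conclusions can still be guaranteed when it does not.

### 1.1 Our contribution

We collect the departures from the model in one distortion term, constrained only by the arrow of time and a moment bound. Our main result, Theorem 2, gives the exact set of identifiable ancestors for every such bound. Theorem 3 and Corollary 1 recover this set with error control. Theorems 4 and 5 provide p-values and the optimal rate exponent when all moments are bounded.

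The closest causal results concern exactly specified models of order one. Gong et al. (2017) treat aggregation and Tank et al. (2019) treat subsampling, by a given factor. Geiger et al. (2015) allow at most as many hidden as observed series. These works aim at the lag matrices, which is more than we ask, but give no error control for discoveries. Fan et al. (2024) describe how aggregation distorts causal discovery.

Long-run cumulants were used for Hawkes networks by Achab et al. (2018). Their classical estimation theory requires stationarity and summable cumulants (Brillinger and Rosenblatt, 1967). Recovering a distribution from perturbed partial sums is known as the stochastic geyser problem (Bártfai, 1966; Halász and Major, 1977). Its solution needs errors of at most logarithmic size, whereas ours can be polynomially large.

### 1.2 Structural vector autoregressive model with distortions

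We observe $x_1,\dots,x_T\in\mathbb R^d$ with

$$x_t=\xi_t+\eta_t-\eta_{t-1},\qquad \xi_t=B\xi_t+\epsilon_t. \tag{1}$$

We call $\eta_t$ the *distortion* and make the following assumptions.

**(A1)** The processes $\epsilon_t$ and $\eta_t$ are adapted to a filtration $(\mathcal F_t)$. The $\epsilon_t$ are identically distributed, and $\epsilon_t$ is independent of $\mathcal F_{t-1}$.

**(A2)** The components of $\epsilon_t$ are independent, with positive variances and finite moments of all orders. The matrix $W=I-B$ has an inverse $A$.

**(A3)** For a given $q>0$, $\sup_t\mathbb E|\eta_t|^q<\infty$.

There is an edge $k\to l$ if $k\ne l$ and $B_{lk}\neq0$. Cycles are allowed. The set $\mathrm{AN}(j)$ consists of $j$ and its ancestors.

To see what (1) covers, consider a system on a fine time scale,

$$\tilde y_s=\sum_{\tau=0}^pB_\tau\tilde y_{s-\tau}+\sum_{r=1}^s\tilde\epsilon_r+h_s,\qquad \det\Big(I-\sum_{\tau=0}^p B_\tau z^\tau\Big)\ne0\ \text{ for }|z|\le1. \tag{2}$$

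Every $m$ steps we record

$$y_{t,k}=\sum_{i=0}^{i_0}w_{t,k,i}\,\tilde y_{mt-i,k}+\nu_{t,k}.$$

The weights are nonnegative, possibly random, and sum to one over $i$.

**Proposition 1.** *Let $q\ge1$. Let $\tilde\epsilon_s$ satisfy the conditions on innovations in (A1) and (A2) for a filtration $(\mathcal G_s)$. Suppose that the initial values are $\mathcal G_0$-measurable, $h_s$ is $\mathcal G_s$-measurable, and $w_t,\nu_t$ are $\mathcal G_{mt}$-measurable. Suppose also that the initial values, $h_s$ and $\nu_t$ are bounded in $L^q$. Then $x_t=y_t-y_{t-1}$ satisfies (1) and (A1)–(A3), with*

$$B=\sum_{\tau=0}^pB_\tau,\qquad \epsilon_t=\sum_{s=m(t-1)+1}^{mt}\tilde\epsilon_s.$$

This is a decomposition in the sense of Beveridge and Nelson (1981). It has two main uses.

- **Aggregated stationary series.** If $h_s$ is constant in time, the increments of $\tilde y_s$ follow an ordinary stable SVAR. We may observe their totals over periods of unknown length.
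- **Trending series, such as prices.** Here $h_s$ may be any function of any number of hidden series, which may themselves react to the innovations. Recording may be delayed, asynchronous and noisy.

Neither $p$ nor $m$ has to be known. Every edge of $B$ is an edge of the fine-scale summary graph, so error control carries over to that graph. An edge is lost only if its coefficients sum to zero over the lags.

### 1.3 Identifying AN(j) via long-run ancestor regression

Write $\kappa_n$ for the $n$th cumulant, and put

$$\Sigma=\operatorname{cov}(\xi_t),\qquad \omega_k=\Sigma^{-1}e_k,\qquad \psi_n(\theta)=\kappa_n(\theta^\top\xi_t)/n!.$$

Up to scale and centering, $\omega_k^\top\xi_t$ is the residual of $\xi_{t,k}$ on the other components. For $k\neq j$ and $n\ge3$, define

$$\beta_k^{j,n}(\theta)=\operatorname{cum}\big(\omega_k^\top\xi_t,\ \xi_{t,j},\ \theta^\top\xi_t,\dots,\theta^\top\xi_t\big)=(n-2)!\,\partial_{\omega_k}\partial_{e_j}\psi_n(\theta).$$

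For centered variables and $n=3,4$, the value at $\theta=e_j$ is the coefficient of $\xi_{t,k}$ in the regression of $\xi_{t,j}^{n-1}$ on $\xi_t$. This is the usual ancestor regression coefficient.

Call a set $S$ *$n$-closed* if $\beta_k^{i,a}\equiv0$ for all $i\in S$, $k\notin S$ and $3\le a\le n$. Let $\mathrm{AN}_n(j)$ be the smallest $n$-closed set containing $j$. It is found by adding detected ancestors recursively, and $\mathrm{AN}_2(j)=\{j\}$. Call an innovation *$n$-Gaussian* if its cumulants of orders $3,\dots,n$ vanish.

**Theorem 1.** *Assume (A2). If $k\notin\mathrm{AN}(j)$, then $\beta_k^{j,n}\equiv0$ for all $n\geq3$. Hence $\mathrm{AN}_n(j)\subseteq\mathrm{AN}(j)$. Equality holds if the diagonal entries of $W$ are nonzero and at most one innovation indexed by $\mathrm{AN}(j)$ is $n$-Gaussian.*

No faithfulness condition is needed for $B$. The theorem is a cumulant version of the idea of Schultheiss and Bühlmann (2023); see also Lacerda et al. (2008) for cyclic models. The difficulty is that $\xi_t$ is unobserved, and the distortion may depend on it in a way that hides its cumulants.

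#### Adversarial setups

**Theorem 2.** *Let $q>0$ and $n=\lfloor q\rfloor+2$. Consider all models (1) satisfying (A1)–(A3).*

*(a) If $q\ge1$, the law of $(x_t)_{t\geq1}$ determines $\psi_1,\dots,\psi_n$. Hence every element of $\mathrm{AN}_n(j)$ belongs to $\mathrm{AN}(j)$ in every model generating that law.*

*(b) Fix any $B$ and any innovation distributions with densities that satisfy (A2). There is an admissible distortion such that, for every $j$, a second model generates the same law and has $\mathrm{AN}_n(j)$ as the full ancestor set of $j$. If the first graph is acyclic, the second can be chosen acyclic.*

Under the diagonal condition of Theorem 1, the first cases are as follows.

| Moment bound | Ancestors that are guaranteed to be identifiable |
|---|---|
| $q<1$ | None |
| $1\le q<2$ | All if the innovations are skewed, none if they are symmetric |
| $2\le q<3$ | All if each innovation has nonzero skewness or excess kurtosis |

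Each further moment of the distortion makes exactly one more cumulant available. For example, with Laplace or uniform innovations, all ancestors are identified under every admissible distortion with bounded second moment. All of them can be lost for any $q<2$.

## 2 Estimation from data and asymptotics

The dimension and the cumulant order are fixed. Otherwise the model may change with $T$, provided that $\Sigma^{-1}$, each moment of $\xi_t$, and each assumed moment of $\eta_t$ stay bounded. Error control is therefore uniform, including near Gaussianity.

Both algorithms below process consecutive segments of equal length $N$. Time is counted from the start of the current segment. They rest on the identity

$$e^{\theta^\top x_t}\,e^{-\theta^\top\eta_t}=e^{-\theta^\top\eta_{t-1}}\,e^{\theta^\top\xi_t}. \tag{3}$$

The distortion thus telescopes in a product of exponentials. It enters only when old data are forgotten, which is necessary to control the variance. We expand the product as a power series and let each degree forget much more slowly than the degree below it.

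### 2.1 Distortions with few moments

**Algorithm 1.** Fix an integer $Q\ge1$ and use $Q+2$ segments. Subtract the mean of the first segment from all later observations. Put $L=2Q+6$ and $u_{-1}=N^{-1/2}$. For $s=0,\dots,Q$, do the following on the next segment.

1. Put $u=u_s=u_{s-1}^{1/L^{Q+2}}$ and $\lambda_a=u^{L^{a+1}}$. Let $\hat\Psi=\hat\psi_1+\dots+\hat\psi_s$ come from the preceding stage, with $\hat\Psi=0$ if $s=0$.

2. For each $g\in\mathbb N_0^d$ with $\sum_kg_k\le s+2$, start from $V_0=0$ and compute
$$V_t=u^2+(1-u^2)V_{t-1}e^{iug^\top x_t}.$$

3. Write $v_t=\sum_{a=0}^sv_{t,a}X^a$ and $o_t=\sum_{a=0}^so_{t,a}X^a$, where $o_{t,a}=\lambda_av_{t,a}$. Starting from $v_0=0$, solve the triangular system
$$v_t+(1-X)o_t=V_t+v_{t-1}\exp\{iuXg^\top x_t-\hat\Psi(iuXg)\}\pmod{X^{s+1}}. \tag{4}$$

4. Put $\hat c=N^{-1}\sum_to_{t,s}$ and $\hat\phi_g=(1-u^2/\hat c)/(1-u^2)$.

5. Interpolate $g\mapsto\log\hat\phi_g$ by a polynomial of degree at most $s+2$. Divide its homogeneous part of degree $a$ by $(iu)^a$ and take the real part. Call the result $\hat\psi_a$.

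The bounded statistic $V_t$ carries information on the characteristic function of $\xi_t$ at $ug$. Recursion (4) removes its bias up to order $s$ in $u$. The factor $u^2$ in step 4 gains the two additional orders.

**Theorem 3.** *Assume (A1)–(A3) with $q=Q+\delta$ and $0<\delta\le1$. There is $c_Q>0$, depending only on $Q$, such that the last stage of Algorithm 1 gives*

$$\hat\psi_a-\psi_a=O_p(T^{-c_Q\delta}),\qquad a=2,\dots,Q+2.$$

The algorithm uses neither $\delta$ nor the value of the moment bound.

### 2.2 Tests when all moments are bounded

Write $v^{(a)}$ for the homogeneous part of degree $a$ of a polynomial $v(\theta)$.

**Algorithm 2.** Fix $n_{\max}\geq3$ and use $n_{\max}$ segments. On segment $n$, put $\lambda_a=N^{-2^{a-n}}/\log N$ and $v_0=1$. Discarding degrees above $n$, compute

$$v_t=\Big(v_{t-1}-\sum_{a=1}^{n-1}\lambda_av_{t-1}^{(a)}\Big)\exp\Big\{\theta^\top x_t-\sum_{a=1}^{n-1}\hat\psi_a(\theta)\Big\}. \tag{5}$$

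Return $\hat\psi_n=v_N^{(n)}/N$.

For $n=3$, the recursion correlates past squares with later increments, as in the realized skewness of Neuberger (2012).

To test $k\notin\mathrm{AN}(j)$, read off $\hat\Sigma$ from $\hat\psi_2$. If it is not positive definite, reject nothing. Otherwise choose $\hat R$ with $\hat R^\top\hat\Sigma\hat R=I$ and with its first two columns proportional to $\hat\Sigma^{-1}e_k$ and $e_j$. Expand $\hat\psi_n(\hat R\vartheta)=\sum_{|\gamma|=n}c_\gamma\vartheta^\gamma$, and put

$$r_n=N^{-2^{-n}}(\log N)^{(n-1)/2},\qquad s_k^{j,n}=\frac{2^{n-1}}{r_n^2}\sum_{\gamma_1,\gamma_2\ge1}\binom n\gamma^{-1}c_\gamma^2 .$$

**Theorem 4.** *Assume (A1), (A2), and (A3) for every $q$. Then $\hat\psi_n-\psi_n=O_p(r_n)$. For $n\ge3$ and $k\notin\mathrm{AN}(j)$, the statistic $s_k^{j,n}$ converges in distribution to a $\chi^2$ law with $\binom{n+d-3}{n-2}$ degrees of freedom. If $|\beta_k^{j,n}|/r_n\to\infty$, it diverges in probability.*

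The null distribution does not depend on the distortion.

## 3 Inferring effects in networks

We test all ordered pairs and add ancestors of ancestors, obtaining sets $\widehat{\mathrm{AN}}(j)$. With Algorithm 1, we declare $k$ an ancestor of $i$ if some coefficient of a plug-in estimate $\hat\beta_k^{i,a}$, $3\le a\le Q+2$, exceeds $1/\log T$ in absolute value. With Algorithm 2, we apply Holm's correction at level $\alpha$ over all pairs and orders.

**Corollary 1.** *Under the assumptions of Theorem 3, the probability of any false discovery tends to zero. For a fixed model, $\widehat{\mathrm{AN}}(j)=\mathrm{AN}_{Q+2}(j)$ for all $j$ with probability tending to one.*

*Under the assumptions of Theorem 4, the family-wise error rate is asymptotically at most $\alpha$. For a fixed model, $\widehat{\mathrm{AN}}(j)\supseteq\mathrm{AN}_{n_{\max}}(j)$ for all $j$ with probability tending to one.*

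This follows from Theorems 1, 3 and 4, because the transitive closure of true ancestral relations contains only true ones. By Theorem 2, the first procedure is complete for every non-integer $q>1$.

The rates in Theorem 4 are about $T^{-1/8}$ for skewness and $T^{-1/16}$ for kurtosis. For $n=2$, the exponent $1/4$ is familiar from volatility estimation under noise (Gloter and Jacod, 2001). No uniformly valid test has a better exponent, even on data that happen to be undistorted.

**Theorem 5.** *Fix $B$ with $I-B$ invertible, a target $j$, $n\ge3$ and $\varepsilon>0$. There are two sequences of models whose laws of $(x_1,\dots,x_T)$ have total variation distance tending to zero:*

- *The first has matrix $B$ and no distortion. Its innovations are standardized, have uniformly bounded moments of each order, and satisfy $|\kappa_n|=n!\,T^{-2^{-n}-\varepsilon}$.*
- *The second has the same $\Sigma$, Gaussian innovations, a uniformly bounded distortion, and $\mathrm{AN}(j)=\{j\}$.*

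## 4 Discussion

### 4.1 Outlook: persistent confounding

A hidden series whose cumulated effect grows like a random walk violates (A3). This is typically the case for a hidden component of a stationary SVAR.

Some restriction of this kind is necessary for error control. Let $h_t$ be hidden, i.i.d. and with a density, and put $\xi_{t,1}=h_t+\delta\epsilon_{t,1}$ and $\xi_{t,2}=bh_t+\epsilon_{t,2}$. For fixed $T$ and $\delta\to0$, the data converge in total variation to those of a model with an edge $1\to2$. Genin and Mayo-Wilson (2024) discuss such obstructions.

Our recovery of the $\psi_n$ never uses independence between components, however. Cumulant-based identification results for i.i.d. data with latent variables, such as those of Schkoda et al. (2024), can therefore be applied to $\xi_t$.

### 4.2 Conclusion

A moment bound and the arrow of time suffice to identify long-run ancestors, and the order of the bound determines exactly which ones. The results do not locate effects at individual lags, and they do not cover point samples of a stationary series.

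The guarantees are asymptotic, and we have not studied finite-sample performance. The exponent $c_Q$ is very small and has not been optimized. For integer $q$, the cumulant of order $q+2$ is identified by Theorem 2 but is not covered by our estimator.

## References

Achab, M., Bacry, E., Gaïffas, S., Mastromatteo, I. and Muzy, J.-F. (2018). Uncovering causality from multivariate Hawkes integrated cumulants. *J. Mach. Learn. Res.* 18.

Bártfai, P. (1966). Die Bestimmung der zu einem wiederkehrenden Prozess gehörenden Verteilungsfunktion aus den mit Fehlern behafteten Daten einer einzigen Realisation. *Studia Sci. Math. Hungar.* 1.

Beveridge, S. and Nelson, C. R. (1981). A new approach to decomposition of economic time series into permanent and transitory components. *J. Monet. Econ.* 7.

Brillinger, D. R. and Rosenblatt, M. (1967). Asymptotic theory of estimates of $k$-th order spectra. In *Spectral Analysis of Time Series*. Wiley.

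Fan, S., Gong, M. and Zhang, K. (2024). On the recoverability of causal relations from temporally aggregated i.i.d. data. *ICML*.

Fisher, F. M. (1970). A correspondence principle for simultaneous equation models. *Econometrica* 38.

Geiger, P., Zhang, K., Gong, M., Janzing, D. and Schölkopf, B. (2015). Causal inference by identification of vector autoregressive processes with hidden components. *ICML*.

Genin, K. and Mayo-Wilson, C. (2024). Success concepts for causal discovery. *Behaviormetrika* 51.

Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors I. *ESAIM Probab. Stat.* 5.

Gong, M., Zhang, K., Schölkopf, B., Glymour, C. and Tao, D. (2017). Causal discovery from temporally aggregated time series. *UAI*.

Griffeath, D. (1975). A maximal coupling for Markov chains. *Z. Wahrsch. Verw. Gebiete* 31.

Halász, G. and Major, P. (1977). Reconstructing the distribution from partial sums of samples. *Ann. Statist.* 5.

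Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hyvärinen, A., Zhang, K., Shimizu, S. and Hoyer, P. O. (2010). Estimation of a structural vector autoregression model using non-Gaussianity. *J. Mach. Learn. Res.* 11.

Lacerda, G., Spirtes, P., Ramsey, J. and Hoyer, P. O. (2008). Discovering cyclic causal models by independent components analysis. *UAI*.

Neuberger, A. (2012). Realized skewness. *Rev. Financ. Stud.* 25.

Prokhorov, Yu. V. (1952). A local theorem for densities. *Dokl. Akad. Nauk SSSR* 83.

Rost, H. (1971). The stopping distributions of a Markov process. *Invent. Math.* 14.

Schkoda, D., Robeva, E. and Drton, M. (2024). Causal discovery of linear non-Gaussian causal models with unobserved confounding. arXiv:2408.04907.

Schultheiss, C. and Bühlmann, P. (2023). Ancestor regression in linear structural equation models. *Biometrika* 110.

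Schultheiss, C., Ulmer, M. and Bühlmann, P. (2024). Ancestor regression in structural vector autoregressive models. arXiv:2403.03778.

Tank, A., Fox, E. B. and Shojaie, A. (2019). Identifiability and estimation of structural vector autoregressive models for subsampled and mixed-frequency time series. *Biometrika* 106.

## A Proofs

### A.1 Additional notation

For polynomials, $|\cdot|$ is the Euclidean norm of the coefficients. We write $\|\cdot\|_r$ for the $L^r$ norm and $\|\cdot\|_{\rm TV}$ for the total variation norm. Constants $C$ may change between occurrences. Exponentials in an indeterminate are formal power series, so no exponential moments are needed.

Rescaling the rows of $W$ does not change the graph. From Section A.4 on, we therefore take the innovations to have unit variance.

### A.2 Previous work

We use three classical results.

**Burkholder's inequality** (Hall and Heyde, 1980, Theorem 2.10) implies that, for martingale differences $d_t$, $r>1$ and $\rho=\min(r,2)$,

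$$\Big\|\sum_td_t\Big\|_r\le C_r\Big(\sum_t\|d_t\|_r^\rho\Big)^{1/\rho}. \tag{6}$$

**The martingale central limit theorem** (ibid., Corollary 3.1). Suppose the summed conditional variances of a martingale difference array converge in probability to a constant, and the summed fourth moments tend to zero. Then the row sums converge to the centered normal law with that variance.

**Prokhorov's theorem** (1952). Standardized sums of i.i.d. variables with a density and finite variance converge to the normal law in total variation.

### A.3 Proof of Proposition 1

Let $\tilde S_s=\sum_{r=1}^s\tilde\epsilon_r$, with $\tilde S_s=0$ for $s\le0$. Put $\tilde\eta_s=\tilde y_s-A\tilde S_s$. By (2),

$$\tilde\eta_s-\sum_\tau B_\tau\tilde\eta_{s-\tau}=h_s-\sum_\tau B_\tau A(\tilde S_s-\tilde S_{s-\tau}).$$

The right side is adapted and bounded in $L^q$. The recursion is stable, so the same holds for $\tilde\eta_s$.

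Put $\mathcal F_t=\mathcal G_{mt}$ and $\eta_t=y_t-A\tilde S_{mt}$. Then (1) holds. Moreover, $\eta_{t,k}-\nu_{t,k}$ is a convex combination of the $k$th entries of $\tilde\eta_{mt-i}-A(\tilde S_{mt}-\tilde S_{mt-i})$ for $0\le i\le i_0$. This gives (A3). ∎

### A.4 Proof of Theorem 1

Since $\Sigma^{-1}\xi_t=W^\top\epsilon_t$, independence gives

$$\beta_k^{i,a}(\theta)=\sum_l\kappa_a(\epsilon_{t,l})\,W_{lk}A_{il}\,(A^\top\theta)_l^{a-2}.$$

The powers on the right are linearly independent. Hence

$$\beta_k^{i,a}\equiv0\iff\kappa_a(\epsilon_{t,l})W_{lk}A_{il}=0\ \text{ for all }l. \tag{7}$$

The matrix $W$ is block triangular with respect to $\mathrm{AN}(i)$, and so is $A$. Thus $A_{il}\ne0$ implies $l\in\mathrm{AN}(i)$, and then $W_{lk}\ne0$ implies $k\in\mathrm{AN}(i)$. This proves the first two claims.

For a set $S$, let $\mathcal V_S$ be spanned by the rows of $A$ indexed by $S$. As $AW=I$, its orthogonal complement is spanned by the columns of $W$ outside $S$. If $S$ is $n$-closed, (7) shows that

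$$e_l\in\mathcal V_S\ \text{ or }\ e_l\in\mathcal V_S^\perp\qquad\text{whenever $\epsilon_{t,l}$ is not $n$-Gaussian.} \tag{8}$$

Take $S=\mathrm{AN}_n(j)$. For $l\notin\mathrm{AN}(j)$ we also have $e_l\in\mathcal V_S^\perp$. Under the last assumption of the theorem, all but at most one of the $e_l$ are therefore eigenvectors of the orthogonal projection onto $\mathcal V_S$. By symmetry of the projection, the remaining one is too.

Hence $\mathcal V_S=\operatorname{span}(e_l:l\in M)$ with $|M|=|S|$, and $W_{lk}=0$ for $l\in M$, $k\notin S$. Since $W_{ll}\ne0$, we get $M=S$. So $S$ contains the parents of its elements and equals $\mathrm{AN}(j)$. ∎

### A.5 Proof of Theorem 2(a)

By projecting onto a direction, it suffices to compare two scalar models with the same law of $(x_t)$. Primes refer to the second model. Put $Q=\lfloor q\rfloor$ and $\zeta_t=-\eta_t$, so that $x_t+\zeta_t=\zeta_{t-1}+\xi_t$.

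**Reduction to stationarity.** Shift time by an independent uniform element of $\{1,\dots,T\}$, padding with zeros. The shifted processes $(x_t,\xi_t,\zeta_t)_{t\in\mathbb Z}$ are tight. Take a subsequence along which they converge in both models.

The limits are stationary, satisfy the same recursion, and have the same law of $x$. In each limit, $\xi_t$ keeps its law and is independent of the past. Fatou's lemma gives $\zeta_t\in L^Q$. We work with these limits and put $\mathcal X_t=\sigma(x_s:s\le t)$.

**Orders up to $Q$.** Modulo $X^{Q+1}$, define $M=\mathbb Ee^{X\xi_t}$ and $\Gamma_t=\mathbb E[e^{X\zeta_t}\mid\mathcal X_t]$. Then

$$\mathbb E[e^{Xx_t}\Gamma_t\mid\mathcal X_{t-1}]=M\Gamma_{t-1}, \tag{9}$$

and likewise with primes. Both $\Gamma_t$ and $\Gamma'_t$ are functions of $x$, so $\rho_t=\Gamma_t/\Gamma'_t$ is defined and stationary. In all these series the coefficient of $X^a$ lies in $L^{Q/a}$. By Hölder's inequality, this also holds for their products.

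We show by induction that $M=M'$ and $\rho_t=\rho_{t-1}$. Suppose both hold modulo $X^a$, where $1\le a\le Q$. Modulo $X^{a+1}$ we then have

$$\Gamma_t=\rho_{t-1}\Gamma'_t+(\rho_{t,a}-\rho_{t-1,a})X^a.$$

Substituting into (9) and using its primed version gives

$$\mathbb E[\rho_{t,a}-\rho_{t-1,a}\mid\mathcal X_{t-1}]=M_a-M'_a.$$

Taking expectations yields $M_a=M'_a$. Thus $\rho_{t,a}$ is a stationary integrable martingale. It converges almost surely, so its stationary increments vanish. This completes the induction. Write $\rho$ for the common value of the $\rho_t$.

**Two more orders.** Let $\phi$ be the characteristic function of $\xi_t$, and put $H_t(u)=\mathbb E[e^{iu\zeta_t}\mid\mathcal X_t]$. View $\Gamma_t$ and $\rho$ as polynomials of degree $Q$. Dominated convergence gives $\|H_t(u)-\Gamma_t(iu)\|_1=o(u^Q)$ as $u\downarrow0$.

Choose $\mathcal E\in\mathcal X_0$ of positive probability on which $|\rho|$ is bounded. Uniformly in $t$,

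$$\big\|1_{\mathcal E}\{H_t(u)-\rho(iu)H'_t(u)\}\big\|_1=o(u^Q).$$

Moreover, $\mathbb E[e^{iu(x_1+\dots+x_t)}H_t(u)\mid\mathcal X_0]=\phi(u)^tH_0(u)$, and likewise with primes. Applying the last display at times $t$ and $0$ gives

$$|\phi(u)^t-\phi'(u)^t|\ \|1_{\mathcal E}H_0(u)\|_1=o(u^Q)$$

uniformly in $t$. The second factor tends to $\mathbb P(\mathcal E)>0$.

Take $t=\lfloor u^{-2}\rfloor$, so that $|\phi'(u)|^t$ is bounded away from zero. With $D(u)=t\{\log\phi(u)-\log\phi'(u)\}$, we obtain $e^{D(u)}-1=o(u^Q)$. The means agree, so $D(u)$ has a real limit, which must be zero. Hence $\log\phi(u)-\log\phi'(u)=o(u^{Q+2})$, and the first $Q+2$ cumulants agree.

These cumulants determine $\mathrm{AN}_n(j)$. The claim about ancestors follows from Theorem 1. ∎

### A.6 Proof of Theorem 2(b)

The distortion will consist of reporting stale values. The stopping rule adapts ideas from the filling scheme (Rost, 1971) and maximal coupling (Griffeath, 1975) to two different step distributions.

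**Lemma 1.** *Let $\mu$ have a density and finite moments of all orders. Suppose its first $n\ge2$ moments agree with those of $\nu=\mathcal N(0,1)$. Then there are random walks $S,S'$ with step laws $\mu,\nu$, and distortions $\eta,\eta'$ satisfying (A1), such that the processes $S+\eta$ and $S'+\eta'$ have the same law. The distortions satisfy (A3) for every $q<n-1$.*

*Proof.* Start from $\pi_0=\pi_0'=\delta_0$. Let $\varrho_{i+1}$ be the largest measure below both $\pi_i*\mu^{*2^i}$ and $\pi'_i*\nu^{*2^i}$, and put

$$\pi_{i+1}=\pi_i*\mu^{*2^i}-\varrho_{i+1},\qquad \pi'_{i+1}=\pi'_i*\nu^{*2^i}-\varrho_{i+1}.$$

The measures $\pi_i$ and $\pi'_i$ have equal mass $p_i$, and are mutually singular for $i\ge1$.

If $S$ has not yet been stopped at time $2^{i+1}-1$, stop it with probability $d\varrho_{i+1}/d(\pi_i*\mu^{*2^i})$, evaluated at its current position. Use independent randomization, and treat $S'$ analogously. The resulting stopping times $\tau,\tau'$ stop the same measure $\varrho_i$ at time $2^i-1$. The unstopped measures are $\pi_i$ and $\pi_i'$.

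We next bound $p_i$. Iterating the recursion gives

$$\pi_I-\pi'_I=\sum_{i<I}\pi_i*(\mu^{*2^i}-\nu^{*2^i})*\nu^{*(2^I-2^{i+1})}. \tag{10}$$

Taylor expansion of the normal density, together with the matching moments, gives

$$\|(\mu-\nu)*\nu^{*M}\|_{\rm TV}\le CM^{-(n+1)/2}.$$

For $i\le I-2$, telescope $\mu^{*2^i}-\nu^{*2^i}$ into $2^i$ terms and apply this bound with $M\ge2^{I-1}$. For $i=I-1$, use Prokhorov's theorem. Then (10) yields

$$2p_I\le C2^{-I(n+1)/2}\sum_{i<I}2^ip_i+o(1)\,p_{I-1}.$$

Fix $1<a<(n+1)/2$. The last inequality implies $2^{aI}p_I\le o(1)\max_{i<I}2^{ai}p_i$, so $2^{aI}p_I$ is bounded. Therefore $\mathbb P(\tau>t)\le Ct^{-a}$. In particular, the stopping times are finite, and $(\tau,S_\tau)$ and $(\tau',S'_{\tau'})$ have the same law.

Restart the rule on the increments after every stop. Let $y_t$ be the value of the walk at its latest stop up to time $t$, counting time zero as a stop. The law of $y$ is the same for both walks. The distortion $\eta_t=y_t-S_t$ is adapted once the randomization is included in the filtration.

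Decomposing according to the latest stop and applying Hölder's inequality gives, for large $r$,

$$\mathbb E|\eta_t|^q\le\sum_{s\ge1}\mathbb E\big[|S_s|^q;\tau>s\big]\le C\sum_{s\ge1}s^{q/2-a(1-1/r)}.$$

If $q<n-1$, we can choose $a$ and $r$ so that the series converges. The same argument applies to $\eta'$. ∎

Now let $n=\lfloor q\rfloor+2$, so that $q<n-1$. Apply the lemma independently to the centered version of each $n$-Gaussian innovation, and multiply the resulting distortion vectors by $A$. This gives two models with matrix $B$ and the same observed law. In the second, with innovations $\epsilon''_t$, the $n$-Gaussian components are exactly Gaussian.

Let $S=\mathrm{AN}_n(j)$. By (8), there is an orthogonal matrix $O$ with two properties:

- its rows indexed by $S$ span $\mathcal V_S$;
- its rows include $\pm e_l^\top$ for every $l$ that is not $n$-Gaussian.

Then $\epsilon'_t=O\epsilon''_t$ has independent components, because $O$ mixes only independent Gaussians of equal variance. With $W'=OW$ we have $W'^{-1}\epsilon'_t=A\epsilon''_t$, so the observed law is unchanged.

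For $i\in S$ and $k\notin S$ we have $W'_{ik}=0$. The new ancestor set of $j$ is thus contained in $S$. It contains $S$ by Theorem 1, since the first $n$ cumulants are unchanged.

Finally, suppose the original graph is acyclic. List $S$ and then its complement, each in the original causal order. Unions and intersections of $n$-closed sets are $n$-closed, so every initial segment of this list is $n$-closed. By (8), Gram–Schmidt applied to the rows of $A$ in this order gives an admissible $O$. The resulting $W'$ is triangular in that order. ∎

### A.7 Proof of Theorem 3

For stage $s$, put $\delta_s=1$ if $s<Q$ and $\delta_Q=\delta$. We prove by induction that this stage estimates $\psi_1,\dots,\psi_{s+2}$ with error $O_p(u_s^{\delta_s})$.

In this proof, $\xi_t$ includes the subtraction of the first segment's mean, and its law is taken conditionally on that segment. Its mean is then $O_p(N^{-1/2})$, and its other cumulants are unchanged.

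Let $\mathcal E\in\mathcal F_0$ be the event that this mean has norm at most $u$ and the error of $\hat\Psi$ is at most $\lambda_Q$. Since $u_{s-1}=\lambda_Q^L$, we have $\mathbb P(\mathcal E)\to1$.

**Norms and smoothing.** For a process $f$, define

$$[f]_r=\Big(N^{-1}\sum_{t=1}^N\mathbb E\,1_{\mathcal E}|f_t|^r\Big)^{1/r}.$$

Let $\mathsf S_af$ be the solution $F$ of $(1+\lambda_a)F_t=F_{t-1}+\lambda_af_t$ with $F_0=0$. This exponential smoother is a contraction in $[\cdot]_r$ for $r\ge1$. For martingale differences and $r>1$, (6) and Young's convolution inequality give

$$[\mathsf S_af]_r\le C\lambda_a^{\min(1/2,\,1-1/r)}[f]_r. \tag{11}$$

**The input.** Fix $g$ and let $\phi$ be the characteristic function of $\xi_t$ at $ug$. Put

$$z_t=-iug^\top\eta_t,\qquad \varrho=(1-u^2)\phi,\qquad c=\frac{u^2}{1-\varrho}.$$

On $\mathcal E$ we have $u^2\le|1-\varrho|\le Cu^2$, so $C^{-1}\le|c|\le1$.

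Let $Y_t=V_te^{z_t}$, so that $|Y_t|\le1$. By (3), $Y_t=u^2e^{z_t}+\varrho Y_{t-1}+d_t$, with martingale differences $|d_t|\le2$. Thus

$$(V_t-c)e^{z_t}=\frac{\varrho(Y_{t-1}-Y_t)+d_t}{1-\varrho}.$$

Summation by parts and (11) give, for every finite $r\geq1$,

$$\big[\mathsf S_a\{(V-c)e^z\}\big]_r\le Cu^{-2}\lambda_a^{1/2}\le Cu^{Q+1}. \tag{12}$$

**Removing the bias.** Put $p_a=(s+\delta_s)/(a+\delta_s)$. We claim that

$$[o_{\cdot,a}-c]_{p_a}\le Cu^{a+\delta_s},\qquad a=0,\dots,s. \tag{13}$$

Let $P_a(z)=\sum_{b\le a}z^b/b!$. Modulo $X^{s+1}$, define

$$w_t=\frac{v_te^{Xz_t}}{1-X},\qquad G_t=\exp\{iuXg^\top\xi_t-\hat\Psi(iuXg)\}.$$

Multiply (4) by $e^{Xz_t}/(1-X)$, use (3), and take the coefficient of $X^a$. After subtracting $cP_a(z_t)$ from both sides, we get

$$w_{t,a}-w_{t-1,a}+o_{t,a}-c=R_t,$$

where

$$R_t=(V_t-c)P_a(z_t)-\sum_{b<a}(o_{t,b}-c)\frac{z_t^{a-b}}{(a-b)!}+\sum_{b<a}w_{t-1,b}G_{t,a-b}.$$

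Also $\lambda_aw_{t,a}=o_{t,a}+\Delta_t$, with $\Delta_t=\lambda_a\sum_{b<a}v_{t,b}P_{a-b}(z_t)$. Hence $\lambda_aw_{\cdot,a}=\mathsf S_a(c+\Delta+R)$, that is,

$$o_{\cdot,a}-c=(\mathsf S_ac-c)+(\mathsf S_a\Delta-\Delta)+\mathsf S_aR.$$

Assume (13) for the indices below $a$, and note that $[z]_{s+\delta_s}\le Cu$ by (A3). We bound each term in $[\cdot]_{p_a}$. For $a=0$, the sums over $b$ are absent.

1. We have $|(\mathsf S_ac)_t-c|\le(1+\lambda_a)^{-t}$. Its norm is at most $(N\lambda_a)^{-1/p_a}\le u^{a+\delta_s}$, because $N\lambda_a\ge u^{-(Q+1)}$.

2. For $b<a$, the induction hypothesis and Hölder's inequality give $[v_{\cdot,b}]_{p_b}+[w_{\cdot,b}]_{p_b}\le C/\lambda_b$. They also give $[\Delta]_{p_a}\le C\lambda_a/\lambda_{a-1}\le Cu^{Q+1}$.

3. Since $z_t$ is imaginary, $|P_a(z_t)-e^{z_t}|\le2|z_t|^{a+\delta_s}$. Together with (12), this bounds the smoothed first term of $R$ by $Cu^{a+\delta_s}$.

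4. The second term of $R$ has the same bound by Hölder's inequality, because $1/p_b+(a-b)/(s+\delta_s)=1/p_a$.

5. On $\mathcal E$, the coefficients $G_{t,1},\dots,G_{t,s}$ have bounded conditional moments and conditional means $O(\lambda_Q)$ given $\mathcal F_{t-1}$. Apply (11) to the centered part of the third term, with $r=p_{a-1}$. The exponent there is at least $1/(Q+1)$. The smoothed third term is therefore at most
$$C\big(\lambda_Q+\lambda_a^{1/(Q+1)}\big)/\lambda_{a-1}\le Cu^{Q+1}.$$

This proves (13).

**Recovering the cumulants.** Since $p_s=1$, we obtain $\hat c-c=O_p(u^{s+\delta_s})$. It follows that $\hat\phi_g-\phi=O_p(u^{s+2+\delta_s})$. Taylor expansion gives

$$\log\hat\phi_g=\sum_{a=1}^{s+2}(iu)^a\psi_a(g)+O_p(u^{s+2+\delta_s}).$$

Interpolation on the simplex grid is a fixed invertible linear map. Hence $\hat\psi_a-\psi_a=O_p(u^{\delta_s})$ for $a\le s+2$, which completes the induction over stages. Finally, $u_Q=N^{-c_Q}$ with $c_Q=\frac12L^{-(Q+1)(Q+2)}$. ∎

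### A.8 Proof of Theorem 4

Write $O_*$ and $o_*$ for bounds that hold in every $L^r$ with $r<\infty$, uniformly in $t\le N$. By passing to subsequences, we may assume that $\Sigma$ converges. We use induction on $n$, assuming $\hat\psi_b-\psi_b=O_*(r_b)$ for $b<n$.

**Scales.** Put $\sigma_0=1$. For $1\le a<n$, put

$$\sigma_a=(\lambda_1\cdots\lambda_a)^{-1/2},\qquad \varepsilon_a=\lambda_a\sigma_a=N^{-2^{-n}}(\log N)^{a/2-1}.$$

Let $\varepsilon_n=r_n=\sigma_{n-1}/\sqrt N$. Direct calculation gives

$$\varepsilon_b=o(\varepsilon_a)\ \ (b<a\le n),\qquad r_b\sigma_{a-b}=o(\varepsilon_a)\ \ (b\le a<n),\qquad r_b\sigma_{n-b}=r_n. \tag{14}$$

**Removing the distortion.** Define

$$w_t=v_te^{-\theta^\top\eta_t},\qquad \tilde w_t=w_t-e^{-\theta^\top\eta_t}\sum_{a=1}^{n-1}\lambda_av_t^{(a)}.$$

By (3) and (5),

$$w_t=\tilde w_{t-1}(1+D+m_t).$$

Here $1+D$ is the conditional mean of $\exp\{\theta^\top\xi_t-\sum_{a<n}\hat\psi_a\}$, and $m_t=O_*(1)$ is a martingale difference. Neither $D$ nor $m_t$ has a constant term. Furthermore,

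$$m_t^{(1)}=\theta^\top(\xi_t-\mathbb E\xi_t),\qquad D^{(b)}=O_*(r_b)\ \ (b<n),\qquad D^{(n)}=\psi_n+o_*(r_n).$$

Let $U_t^{(0)}=1$. For $1\le a<n$, let $U_0^{(a)}=0$ and

$$U_t^{(a)}=(1-\lambda_a)U_{t-1}^{(a)}+U_{t-1}^{(a-1)}m_t^{(1)}. \tag{15}$$

By (6), $U_t^{(a)}=O_*(\sigma_a)$.

We claim that, for $a<n$, each of $w_t^{(a)}$, $v_t^{(a)}$ and $\tilde w_t^{(a)}$ equals $U_t^{(a)}+o_*(\sigma_a)$. This is exact for $a=0$. If it holds below $a$, then $v_t^{(a)}=w_t^{(a)}+O_*(\sigma_{a-1})$, and

$$\tilde w_t^{(a)}=(1-\lambda_a)w_t^{(a)}+O_*\Big(\lambda_a\sigma_{a-1}+\sum_{1\le b<a}\varepsilon_b\Big)=(1-\lambda_a)w_t^{(a)}+o_*(\varepsilon_a).$$

Using (14), we obtain

$$w_t^{(a)}=(1-\lambda_a)w_{t-1}^{(a)}+U_{t-1}^{(a-1)}m_t^{(1)}+d_t+o_*(\varepsilon_a),$$

where the $d_t=o_*(\sigma_{a-1})$ are martingale differences. Subtract (15) and solve the recursion. By (6), the difference is

$$O_*(1)+o_*(\sigma_{a-1}\lambda_a^{-1/2})+o_*(\varepsilon_a/\lambda_a)=o_*(\sigma_a).$$

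This proves the claim.

Summing (15) over $t$ gives $\sum_tU_{t-1}^{(a)}=O_*(\sqrt N\sigma_{a-1}/\lambda_a)$. As $N\lambda_a\to\infty$, it follows that $\sum_t\tilde w_{t-1}^{(a)}=o_*(N\sigma_a)$ for $1\le a<n$. By (14),

$$\sum_t\tilde w_{t-1}^{(n-b)}D^{(b)}=o_*(Nr_n),\qquad 1\le b<n.$$

In degree $n$ there is no forgetting, and $\tilde w_t^{(n)}=w_t^{(n)}+o_*(r_n)$. Sum the recursion in this degree and use $v_N^{(n)}=w_N^{(n)}+O_*(\sigma_{n-1})$. This gives

$$\hat\psi_n-\psi_n=\frac1N\sum_{t=1}^NU_{t-1}^{(n-1)}m_t^{(1)}+o_*(r_n). \tag{16}$$

By (6), the right side is $O_*(r_n)$. This completes the induction on $n$.

**The limit law.** Fix $\theta,\theta'$ and put $\varkappa=\theta^\top\Sigma\theta'$ and $\Pi_t^{(a)}=U_t^{(a)}(\theta)U_t^{(a)}(\theta')$. By (15),

$$\Pi_t^{(a)}=(1-\lambda_a)^2\Pi_{t-1}^{(a)}+\varkappa\,\Pi_{t-1}^{(a-1)}+d'_t,$$

with martingale differences $d'_t=O_*(\sigma_a\sigma_{a-1})$. The averages over $0\le t<N$ therefore satisfy

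$$(2\lambda_a-\lambda_a^2)\bar\Pi^{(a)}=\varkappa\,\bar\Pi^{(a-1)}+o_*(\sigma_{a-1}^2).$$

By induction, $\bar\Pi^{(a)}=\sigma_a^2\{(\varkappa/2)^a+o_*(1)\}$.

After division by $r_n$, the fourth moments of the summands in (16) add up to $O(1/N)$. By the martingale central limit theorem, $(\hat\psi_n-\psi_n)/r_n$ converges to a centered Gaussian polynomial with covariance $2^{1-n}(\theta^\top\Sigma\theta')^n$.

Let $R$ be a population version of $\hat R$. In the coordinates $\theta=R\vartheta$, the coefficients of the limit are independent, with variances $2^{1-n}\binom n\gamma$. The coefficients of $\psi_n(R\vartheta)$ with $\gamma_1,\gamma_2\ge1$ have joint norm comparable to $|\beta_k^{j,n}|$. There are $\binom{n+d-3}{n-2}$ of them, and they vanish under the null by Theorem 1.

The weighted sum of squares defining $s_k^{j,n}$ is invariant under sign changes of the columns of $\hat R$ and orthogonal changes of its last $d-2$ columns. By Gram–Schmidt, we may thus assume $\hat R-R=O_p(r_2)=o_p(r_n)$. Both claims about the statistic follow. ∎

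### A.9 Proof of Theorem 5

Let $\varphi$ be the standard normal density, and let $\chi$ be a smooth probability density supported in $[-1,1]$. Put

$$\delta=T^{-2^{-n}-\varepsilon},\qquad f=\varphi-\delta\,\partial^n\chi.$$

For large $T$ we have $\varphi/2\le f\le2\varphi$. The density $f$ has its first $n-1$ moments equal to those of $\varphi$, and $|\kappa_n|=n!\,\delta$. Let $P$ be the law of $T$ independent draws from $f$. We first approximate $P$ by a scalar Gaussian model with bounded distortion.

**A candidate filter.** Put $\gamma_0=0$ and $\gamma_a=T^{-2^{-a}}$ for $a\ge1$. Starting from $R_{0,a}=0$, define functions of $z$, depending on $x_1,\dots,x_t$, by

$$\pi_t=\tfrac121_{[-1,1]}+\sum_{a=0}^{n-1}\partial^aR_{t,a},\qquad R_{t,a}(z)=(1-\gamma_a)R_{t-1,a}(z)+\frac{\chi(z)F'_{t-1,a}(z+x_t)}{f(x_t)}.$$

Here $F_{t,a}=\gamma_{a+1}R_{t,a+1}*f$ for $a<n-1$, and $F_{t,n-1}=\delta\,\pi_t*\chi$. All $R_{t,a}$ are smooth and supported in $[-1,1]$.

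Write $\pi_t(z;x)$ to display the dependence on $x_t=x$. We have $\int\partial_w^a\{\chi(w-x)F'(w)\}\,dx=\partial^{a+1}F(w)$. The terms involving the $\gamma_a$ therefore cancel in the following integral:

$$\int f(x)\pi_t(w-x;x)\,dx=\big(\pi_{t-1}*(f+\delta\,\partial^n\chi)\big)(w)=(\pi_{t-1}*\varphi)(w). \tag{17}$$

**Size of the perturbation.** Under $P$, the last term in the recursion for $R_{t,a}$ is a martingale difference, because $\int F'=0$. The same holds for its derivatives in $z$. Up to order $n$, they are bounded by

$$Ce^{3|x_t|}\gamma_{a+1}\int|R_{t-1,a+1}|\quad(a<n-1),\qquad C\delta\int|\pi_{t-1}|\quad(a=n-1).$$

Fix $r>\max(2,1/\varepsilon)$. Let $M_a$ be the supremum of $\|\partial^iR_{t,a}(z)\|_r$ over $t\le T$, $i\le n$ and $z$. It is finite by induction on $t$. Since $\gamma_1\sqrt T=1$, $\gamma_{a+1}=\sqrt{\gamma_a}$ for $a\geq1$, and $\delta/\sqrt{\gamma_{n-1}}=T^{-\varepsilon}$, inequality (6) gives

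$$M_a\le CM_{a+1}\ \ (a<n-1),\qquad M_{n-1}\le CT^{-\varepsilon}\Big(1+\sum_aM_a\Big).$$

For large $T$, all $M_a$ are thus $O(T^{-\varepsilon})$.

Let $Z_t=\sup_{|z|\le1}|\pi_t(z)-\frac12|$. Then $Z_t\le\sum_a\int|\partial^{a+1}R_{t,a}|$, so $\|Z_t\|_r\le CT^{-\varepsilon}$. The negative part of $\pi_t$ satisfies $\int\pi_t^-\le(2Z_t)^r$. Consequently,

$$\sum_{t\le T}\mathbb E_P\int\pi_t^-\to0,\qquad \mathbb E_P\Big|\int\pi_T-1\Big|\le2M_0\to0. \tag{18}$$

**The Gaussian model.** Let $\zeta_0$ be uniform on $[-1,1]$, and let the $\xi_t$ be independent standard normal variables. Given $x_1,\dots,x_{t-1}$ and $w=\zeta_{t-1}+\xi_t$, draw $x_t$ from the density proportional to $f(x)\pi_t^+(w-x;x)$. If this function has integral zero, put $x_t=w$. Set $\zeta_t=w-x_t\in[-1,1]$. Then (1) and (A1) hold with $\eta_t=-\zeta_t$.

Let $J_t$ be the law of $(x_1,\dots,x_t,\zeta_t)$. Let $\tilde J_t$ be the signed measure with density $\pi_t(z)\prod_{s\le t}f(x_s)$. Then $J_0=\tilde J_0$.

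By (17), adding $\xi_t$ to the last coordinate sends $\tilde J_{t-1}$ to the image of $\tilde J_t$ under $(x_t,z)\mapsto x_t+z$. The subsequent draw sends the image of $\tilde J_t^+$ back to $\tilde J_t^+$. Markov kernels contract total variation, so

$$\|J_t-\tilde J_t\|_{\rm TV}\le\|J_{t-1}-\tilde J_{t-1}\|_{\rm TV}+2\,\mathbb E_P\int\pi_t^-.$$

By (18), the total variation distance between the observed law and $P$ tends to zero.

Finally, take $d$ independent copies of both scalar models and multiply them by $A$. In the Gaussian model, rotate the innovations as in Section A.6, with $S=\{j\}$. This preserves the observed law and gives $\mathrm{AN}(j)=\{j\}$. ∎
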